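# Teaching Schedules Characterize Regret in Finite Gaussian Bandit Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which regret guarantees are achievable in a structured bandit problem, with no restriction on the rate. Take any finite class $\mathcal F$, Gaussian noise of known variance (possibly zero), and a separate regret budget for each $f\in\mathcal F$. We show that a learner can meet these budgets if and only if, against every reference function, they are met by a non-adaptive *teaching schedule*, up to factors polylogarithmic in $|\mathcal F|$ and the horizon $T$. There is no additive $\sqrt T$ term and no growth condition. The equivalence holds for arbitrary bounded losses, observed or not. With a further factor $T^{o(1)}$, it holds for all observation laws with bounded likelihood ratios.

We use this characterization to determine exactly how accurately regret can be predicted from a description of the class. Consider continuous semialgebraic rewards on compact sets, with standard Gaussian noise, and rationals $0<a<b\le1$. An algorithm can distinguish minimax regret exponent at most $a$ from exponent at least $b$ if and only if $b>1/(3-2a)$. For example, $T^{0.25}$ versus $T^{0.41}$ is decidable, while $T^{0.25}$ versus $T^{0.40}$ is not.

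**Keywords:** Bandits, Regret, Teaching Dimension, Partial Monitoring, Decidability

## 1. Introduction

In classification, the VC dimension tells us both whether a class can be learned and what learning it costs. One would like the same for bandits. In a structured bandit problem, an unknown function $f$ belongs to a known class $\mathcal F$ of functions $\mathcal X\to[0,1]$. In each of $T$ rounds, the learner pulls an arm $x_t$ and observes $f(x_t)$, possibly with noise. Its regret is $\mathbb E\sum_t(\sup f-f(x_t))$. We write $\mathcal R_{\mathcal F}(T)$ for the minimax regret when $T$ is known.

Hanneke and Yang (2023) showed that, without noise, learnability can be independent of ZFC. They proposed looking for broad families of problems that do admit a complete theory, and gave one for binary rewards, based on a teaching dimension. With noise, learnability has since been characterized (Hanneke and Wang, 2024; Chen, Foster, Han, Qian, Rakhlin, and Xu, 2024).

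The cost of learning is less well understood. The Decision-Estimation Coefficient describes minimax regret of order $\sqrt T$ and above. However, structure can make regret much smaller than $\sqrt T$. Moreover, one often wants different guarantees for different functions, as in gap-dependent bounds or model selection. This leads to the following question.

> *Which regret guarantees are achievable for a class $\mathcal F$, and how accurately can they be determined from a description of $\mathcal F$?*

**Main Result and Interpretation:** For finite Gaussian classes, we answer the first part up to logarithmic factors. The answer is a scheduling problem with no noise and no adaptivity, but in which the *order* of the arms matters. For continuous semialgebraic classes on compact sets, we answer the second part exactly, at the level of exponents. Finding a good order can encode the halting problem, and we identify precisely how much of the regret this can affect.

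### 1.1. Main Results

We work in a more general protocol. Arms and observations lie in standard Borel spaces, and all maps are measurable. A *model* $f\in\mathcal F$ assigns to each arm $x$ an observation law $f(x)$ and a loss $\ell(f,x)\in[0,1]$. The loss need not be observed, so stochastic partial monitoring is included. For Gaussian bandits we identify $f(x)$ with its mean and take $\ell(f,x)=\sup f-f(x)$.

A *budget* is a function $B:\mathcal F\to[1,\infty)$. A learner *achieves* $B$ if
$$\mathbb E_f\sum_{t\le T}\ell(f,x_t)\le B(f)\quad\text{for all } f\in\mathcal F.$$
Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance.

**Definition 1** *A* reference *is a map $g$ of the form $g(x)=f_x(x)$, where $x\mapsto f_x$ selects from finitely many members of $\mathcal F$. A* schedule *is a random sequence of arms $x_1,\dots,x_T$, drawn without any feedback. A model $f$ is* alive *at time $t$ if*
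$$\sum_{s<t}h^2\big(f(x_s),g(x_s)\big)\le \tfrac12 .$$
*The* teaching cost *of the schedule for $f$, against $g$, is*
$$\mathbb E\sum_{t\le T}\ell(f,x_t)\,\mathbb 1[f\text{ is alive at time }t].$$
*A budget $B$ is* teachable *if, for every reference, some schedule has teaching cost at most $B(f)$ for all $f\in\mathcal F$.*

One direction of the characterization needs one of the following noise conditions.

- **(G)** All laws $f(x)$ are Gaussian with a common known variance, which may be zero.
- **(B)** There is a constant $\Gamma$ such that $f(x)\le\Gamma f'(x)$ as measures, for all $f,f',x$.

**Theorem 1** *Let $\mathcal F$ be finite, with $|\mathcal F|,T\ge2$, and let $B$ be any budget.*

*(a) If $B$ is teachable, some learner achieves $O(\log|\mathcal F|\,\log(T|\mathcal F|))\cdot B$.*

*(b) If some learner achieves $B$ and (G) or (B) holds, then $\Lambda B$ is teachable. Here $\Lambda=O(\log T)$ under (G). Under (B), $\Lambda=T^{o(1)}$ depends only on $\Gamma$ and $T$.*

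The constants in the $O(\cdot)$ terms are universal. Since $B$ is arbitrary, the theorem describes the entire set of achievable guarantees. To specialize to minimax regret, let $\tau_{\mathcal F}(T)$ be the infimum of the teachable constant budgets.

**Corollary 2** *For every finite class under (G), with $|\mathcal F|,T\ge 2$ and a universal constant $C$,*
$$\frac{\tau_{\mathcal F}(T)}{C\log T}\ \le\ \max\{1,\mathcal R_{\mathcal F}(T)\}\ \le\ C\log|\mathcal F|\,\log(T|\mathcal F|)\,\tau_{\mathcal F}(T).$$

This also applies to parametric classes. With unit variance, if $\mathcal F'\subseteq\mathcal F$ is a $T^{-3}$-net in the supremum norm, Pinsker's inequality gives
$$\mathcal R_{\mathcal F'}(T)\le\mathcal R_{\mathcal F}(T)\le\mathcal R_{\mathcal F'}(T)+O(1).\tag{1}$$

Teachability depends on the observation laws only through pairwise distances. This yields a comparison principle.

**Corollary 3** *Consider two problems with the same finite index set $\mathcal F$, arms, and losses, where the first satisfies (G) or (B). Suppose every $h^2(f(x),f'(x))$ in the second is at least $1/K$ times its value in the first, for an integer $K\ge1$. Then every budget achievable in the first problem is achievable in the second, up to a factor $O(K\Lambda\log|\mathcal F|\log(T|\mathcal F|))$.*

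### 1.2. Results for Semialgebraic Rewards

We call a set or function *semialgebraic* if it is defined by a first-order formula over $(\mathbb R,+,\cdot,<)$ with rational coefficients. The formula is its description.

**Definition 4** *A* semialgebraic bandit problem *consists of nonempty compact semialgebraic sets $\Theta$ and $\mathcal X$, and a continuous semialgebraic map $(\theta,x)\mapsto f_\theta(x)\in[0,1]$. The class is $\mathcal F=\{f_\theta:\theta\in\Theta\}$ and the noise is standard Gaussian. Its* regret exponent *is*
$$\alpha=\limsup_{T\to\infty}\frac{\log\max\{1,\mathcal R_{\mathcal F}(T)\}}{\log T}.$$

This includes linear, polynomial, low-rank, and ReLU network rewards on compact semialgebraic domains.

**Theorem 2** *Fix rationals $0<a<b\le1$. Given a semialgebraic bandit problem promised to satisfy either $\alpha\le a$ or $\alpha\ge b$, the question of which holds is algorithmically decidable if and only if*
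$$b>\frac1{3-2a}.$$

The condition is automatic when $a\ge1/2$. For $a<1/2$, the threshold lies strictly between $a$ and $1/2$. The negative direction follows from the next result.

**Theorem 3** *Fix a rational $a\in(0,1/2)$. From any two-counter machine one can compute a semialgebraic bandit problem with Lipschitz, piecewise-polynomial rewards, in dimensions depending only on $a$, such that:*

- *if the machine never halts, then $\mathcal R_{\mathcal F}(T)=O(T^a\log T)$;*
- *if it halts, then $\mathcal R_{\mathcal F}(T)=\Omega(T^{1/(3-2a)})$.*

**Corollary 5** *If ZFC is consistent, there is an explicit semialgebraic bandit problem with $\Theta,\mathcal X\subset\mathbb R^7$ whose minimax regret is $O(T^{1/4}\log T)$, but for which ZFC cannot prove the bound $o(T^{2/5})$.*

### 1.3. Examples

**Example 1** *Take binary rewards without noise, and suppose $g=\mathbf 0$ is a reference. A function $f\ne\mathbf 0$ stays alive until the schedule pulls an arm with $f(x)=1$. Its teaching cost is the expected number of pulls before this happens. This is the regret counterpart of the randomized zero-teaching dimension of Hanneke and Yang (2023).*

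**Example 2** *Theorem 1(b) needs some noise condition. Let $k$ be even, index both arms and models by $\{1,\dots,k\}$, and set $\ell(i,x)=\mathbb 1[x=i]$. Under model $i$, every pull shows each symbol $j\ne i$ with probability $k^{-2}$, and otherwise shows a blank.*

*A learner can play uniformly until it sees a symbol $j$, and then play $j$ forever. Its expected loss is at most $2$. But distinct models have $h^2=k^{-2}$, so all models stay alive for $T=k^2/2$ rounds. Every schedule therefore costs some model at least $k/2$.*

### 1.4. Comparison to the Decision-Estimation Coefficient Approach

The Decision-Estimation Coefficient (Foster, Kakade, Qian, and Rakhlin, 2021; Foster, Golowich, and Han, 2023) is the closest predecessor of Definition 1. It also compares models with a possibly improper reference, and its upper bounds also lose a factor depending on $\log|\mathcal F|$. We borrow from this line of work the device of running a learner against the reference.

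That coefficient optimizes over one distribution on arms, so it does not record their order. The associated regret characterization carries terms or side conditions of order $\sqrt T$. Theorem 1 has none, and it treats arbitrary budgets. In exchange, it optimizes over sequences and needs a noise condition. Like the earlier bounds, it can be loose for classes of large metric entropy.

For unobserved losses, Foster, Foster, Golowich, and Rakhlin (2023) showed that values and pairwise divergences cannot in general determine the minimax risk. Corollary 3 shows that, for cumulative loss under (G) or (B), they determine all achievable guarantees up to the stated factors. Earlier work on small or instance-dependent regret includes the asymptotic theory of Graves and Lai (1997) and the finite-armed results of Lattimore and Munos (2014).

### 1.5. Comparisons to Works on Teaching and Undecidability

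Combining halving with teaching sets for an improper reference goes back, in query learning, to Hegedüs (1995) and Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins (1996). Amin, Kearns, and Syed (2011) developed a related theory for bandit optimization. The learner in Theorem 1(a) follows this pattern.

The independence results of Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff (2019) and Hanneke and Yang (2023) depend on the size of the continuum. Brukhim, Pacchiano, Dudík, and Schapire (2025) rule out dimensions of finite character for bandits. Corollary 5 is arithmetical, as are the results of Caro (2021), but here the class is given in full by a formula of a decidable theory. All the classes in Theorem 3 are learnable. Only their rates are in question.

## 2. Outline of the Proofs

For Theorem 1, a learner follows the schedule for a reference that is central among the surviving models. By the time the true model is far from the reference, a constant fraction of the survivors has been refuted, and the learner restarts. Conversely, a learner run against the reference produces a schedule. While $f$ is alive, this run is close to a run against $f$ in a multiplicative sense, which is why no additive term appears.

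For Theorem 3, observe that a penalty of size $N^{-1/2}$ takes about $N$ pulls to notice and costs $\sqrt N$ in the meantime. We arrange that each such penalty can be ruled out cheaply by exploring another region. That region may carry a penalty of its own, and so on. The chain of regions follows the run of a machine. If the machine halts, the last penalty has no cheap test.

The threshold in Theorem 2 comes from ignoring these chains. If regret $N^a$ is achievable with $a<1/2$, then exploring for $N$ rounds in a careless order costs about $\sqrt N$ and finds an arm with gap about $N^{a-1}$. Committing to that arm gives regret
$$\min_N\big(\sqrt N+TN^{a-1}\big)\asymp T^{1/(3-2a)}.$$
We show that the existence of such strategies can be tested by a first-order formula, up to an arbitrarily small loss in the exponent.

### 2.1. Outline of the Paper

Section 3 proves Theorem 1 and its corollaries. Section 4 proves Theorem 3. Section 5 completes the proof of Theorem 2, and Section 6 lists open problems.

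## 3. Teaching Schedules and Learners

**Definition 6** *A reference $g$ is a* center *of a finite set $V\subseteq\mathcal F$ if, for every arm $x$ and every $f\in\mathcal F$, at least a quarter of the $f'\in V$ satisfy*
$$h(f'(x),f(x))\ge \tfrac13\,h(g(x),f(x)).$$

**Lemma 7** *Every nonempty finite $V$ has a center. Let $g$ be any center of $V$, let $f\in\mathcal F$, let $y_1,\dots,y_m$ be arms, and put $H=\sum_s h^2(g(y_s),f(y_s))$. Then at least an eighth of the $f'\in V$ satisfy*
$$\sum_s h^2(f'(y_s),f(y_s))\ge H/72.$$

**Proof** For each $x$, consider closed $h$-balls that are centered at some $f'(x)$ with $f'\in V$ and contain the laws of more than half of $V$. Let $g(x)$ be the center of a smallest one, breaking ties in a fixed order.

Put $D=h(g(x),f(x))$, and suppose more than half of $V$ lies at distance less than $D/3$ from $f(x)$. A ball of radius less than $2D/3$ around one of these members contains them all. So the ball around $g(x)$ has radius less than $2D/3$. The two majorities intersect, giving $D<2D/3+D/3$, a contradiction. Thus $g$ is a center.

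For the second claim, let $H_{f'}$ be the sum of the terms of $H$ at which $f'$ satisfies the inequality in Definition 6. Then $H_{f'}\le H$, and its average over $V$ is at least $H/4$. Hence $H_{f'}\ge H/8$ for at least an eighth of $V$. For these members, the sum in the lemma is at least $H_{f'}/9$. ∎

**Proof of Theorem 1** *(a)* Let $\beta=\ln(T|\mathcal F|)$ and $k=\lceil216\beta\rceil$. Start with $V=\mathcal F$ and repeat the following stage until time $T$.

1. Take a center $g$ of $V$, and draw a schedule that meets $B$ against $g$.
2. Pull its arms in order, repeating each one $k$ times.
3. Call $f'\in V$ *refuted* if its likelihood on this stage's data is less than $e^{-\beta}$ times the largest likelihood in $V$. As soon as at least an eighth of $V$ is refuted, delete the refuted members and end the stage.

There are at most $1+\log_{8/7}|\mathcal F|$ stages.

Consider a stage that begins with the true model $f$ in $V$. For $f'\in V$, let $Z$ be the running likelihood ratio of $f'$ to $f$, and let $D$ be the running sum of $h^2(f'(x),f(x))$ over the pulled arms. Both $Z$ and $\sqrt Z\,e^{D}$ are nonnegative supermartingales. By the maximal inequality and a union bound, with probability at least $1-2/T$ both stay at most $e^\beta$, for all $f'$ and all times.

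On this event $f$ is never refuted. Moreover, every unrefuted $f'$ has $Z\ge e^{-\beta}$, and hence $D\le3\beta/2$. While the stage continues, fewer than an eighth of $V$ are refuted. By Lemma 7, the pulls made so far then satisfy $\sum h^2(g,f)\le108\beta$.

It follows that whenever a copy of the scheduled arm $x_t$ is pulled,
$$k\sum_{s<t}h^2(g(x_s),f(x_s))\le108\beta,$$
so $f$ is alive at time $t$ of the schedule. The stage thus contributes at most $kB(f)$ to the expected loss. Its failure event contributes at most $2$ more. Summing over stages proves (a).

*(b)* Run the learner on observations drawn from $g$, obtaining arms $x_1,\dots,x_T$. Form a schedule by repeating each arm $k$ times and truncating to length $T$.

Fix $f$. Put $H_t=\sum_{s<t}h^2(f(x_s),g(x_s))$, and let $Z_t$ be the likelihood ratio of $f$ to $g$ on the first $t-1$ observations. If $f$ is alive at a copy of $x_t$, then $H_t\le1/(2k)$. We will choose $k$ and $u$ so that
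$$\mathbb P_g\big(H_t\le 1/(2k),\ Z_t<e^{-u}\big)\le1/T.\tag{2}$$
Since $\mathbb E_g[Z_t\,\ell(f,x_t)]\le\mathbb E_f\,\ell(f,x_t)$, the teaching cost is then at most $k(e^uB(f)+1)$.

With variance zero, $H_t\le1/2$ forces $Z_t=1$. So $k=1$ and $u=0$ suffice.

With positive variance, let $d_s$ be the difference of the two means at $x_s$, in units of the standard deviation. Then $h^2=1-e^{-d_s^2/8}$, so $H_t\le1/(2k)$ implies $I:=\sum_{s<t}d_s^2\le8/k$. We have $\ln Z_t=M-I/2$, where $\exp(\lambda M-\lambda^2I/2)$ has mean one for every real $\lambda$. Taking $\lambda=-k/8$ gives
$$\mathbb P_g(M<-1,\ I\le8/k)\le e^{-k/16}.$$
Thus (2) holds with $k=\lceil16\ln T\rceil$ and $u=2$.

Under (B), take $k=1$ and any $\lambda\ge1$. For a single pull, let $z=dg(x)/df(x)\le\Gamma$. Then $\mathbb E_f(z-1)^2\le8\Gamma h^2$, and Taylor's theorem gives
$$\mathbb E_g z^\lambda=\mathbb E_fz^{\lambda+1}\le1+\tfrac12\lambda(\lambda+1)\Gamma^{\lambda-1}\,\mathbb E_f(z-1)^2\le\exp(8\lambda^2\Gamma^\lambda h^2).$$
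So $Z_t^{-\lambda}\exp(-8\lambda^2\Gamma^\lambda H_t)$ is a supermartingale under $g$, and (2) holds with $u=\lambda^{-1}\ln T+4\lambda\Gamma^\lambda$. Minimizing over $\lambda$ gives $e^u=T^{o(1)}$. ∎

Corollary 2 is the case of constant budgets. For Corollary 3, a selection $x\mapsto f_x$ specifies a reference in both problems. Take its schedule from part (b) in the first problem, repeat each arm $K$ times, and apply part (a) in the second.

**Remark 8** *Part (a) needs schedules only for one center of each nonempty $V\subseteq\mathcal F$. Under (G), part (b) does not need $\mathcal F$ to be finite.*

## 4. Undecidability up to the Threshold

Throughout this section, $|\cdot|$ is the supremum norm. Choose integers $p\ge2$ and $q$ with $q/(2p)=1-a$, so that $p<q<2p$. Put $m=2p-2$.

### 4.1. Constructing Bandit Problems from Machines

A two-counter machine has states $1,\dots,Q$ and starts in state $1$ with empty counters. Each non-halting state either increments a counter, or tests a counter for zero and decrements it if it is positive. It then moves to a state determined by the outcome. Whether such a machine halts is undecidable (Minsky, 1967).

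We use a standard type of piecewise-affine encoding (see Koiran, Cosnard, and Garzon, 1994). State $k$ with counters $n_1,n_2$ is the point $(k,2^{-n_1},2^{-n_2})$. Let $D$ be the union of the boxes $\{k\}\times I_1\times I_2$, where each $I_j$ is $[0,1/2]$ or $\{1\}$. Distinct boxes are at distance at least $1/2$. On each non-halting box, one machine step is given by a $2$-Lipschitz affine map $\Phi$.

Add an isolated point $\star$, and set $\Phi(\star)=(1,1,1)$. The run of the machine is $u_0=\star$, $u_{i+1}=\Phi(u_i)$.

Arms and parameters are
$$x=(e,\sigma,v,y)\in\{\pm1\}\times[0,1]\times\big([-1,Q]\times[0,1]^2\big)\times[0,1]^m,$$
$$\theta=(s,\lambda,u,z)\in\{\pm1\}\times[0,\tfrac12]\times(D\cup\{\star\})\times[0,1]^m.$$
Let $\rho(x,\star)=\sigma$, and let $\rho(x,u)=\max\{\sigma,|v-u|\}$ for $u\ne\star$. Define
$$\mathrm{pen}=\min\{\lambda^p,(\lambda-\rho(x,u))_+\},\qquad \mathrm{bump}=\big(2\lambda-\tfrac12\rho(x,\Phi(u))-|y-z|\big)_+,$$
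except that $\mathrm{bump}=0$ when $u$ lies in a halting box. Finally, set
$$f_\theta(x)=1-\tfrac13\big(\sigma^q+\mathbb 1[e=s](\mathrm{pen}+\mathrm{bump})\big).$$
This function is Lipschitz, piecewise polynomial, and $[0,1]$-valued. Arms with $e=-s$ and $\sigma=0$ have reward $1$. So the quantity in parentheses, which we call the *loss* in this section, is three times the regret of a pull.

### 4.2. Proof of Theorem 3

**The machine never halts.** We first define a subroutine $\mathrm{Search}(\sigma,v)$, for $\sigma$ a power of $1/2$. For $t=1,\frac12,\dots,\sigma$ in turn, it visits each $y$ in a grid of spacing $t/8$. It pulls $(1,\sigma,v,y)$ a total of $O(t^{-2}\log T)$ times, enough to estimate the loss within $t/8$ except with probability $T^{-2}$. It raises an *alarm* if the estimate is at least $\sigma^q+t/4$.

Let $\sigma_j=2^{-j}$ and $J=\lceil(2p)^{-1}\log_2T\rceil$. The learner acts as follows until time $T$.

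1. For $j=0,\dots,J$, and for $i=1,\dots,J-j+1$, run $\mathrm{Search}(\sigma_j,u_i)$.
2. Then repeatedly pull $(1,\sigma_{J+1},v_\infty,0)$, where $v_\infty=(-1,0,0)$.
3. At any alarm, switch permanently to an arm with $e=-1$ and $\sigma=0$.

With probability at least $1-1/T$, all estimates are accurate. Assume this. An alarm then implies $s=1$, so there is no loss after it. If $s=-1$, only the terms $\sigma^q$ are paid. It remains to bound the penalties and bumps when $s=1$.

Within one search, the bump has the form $(\eta-|y-z|)_+$ for a fixed $\eta\le1$. If $\eta\ge t/2$, an alarm occurs by resolution $t$. Hence:

- a search that finishes without an alarm has $\eta<\sigma/2$;
- a search that reaches resolution $t$ has $\eta\le t$.

At resolution $t$, therefore, only $O(1)$ grid points meet the bump, and they cost $O(t^{-1}\log T)$. The bump costs $O(\sigma^{-1}\log T)$ over the whole search. The arm in Step 2 meets no bump, since $|v_\infty-\Phi(u)|\ge2\ge4\lambda$.

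We claim that no penalty is ever paid. Suppose an arm with coordinates $(\sigma_j,v)$ has $\mathrm{pen}>0$. Then $\sigma_j<\lambda\le1/2$, so $j\ge2$. There are two cases.

- If $u=\star$, the earlier call $\mathrm{Search}(\sigma_{j-1},u_1)$ had $\eta=2\lambda-\sigma_j>\sigma_{j-1}/2$.
- Otherwise $v=u_i$ for some $i\le J-j+1$, and $|u_i-u|<\lambda$. So $u$ lies in the same non-halting box as $u_i$, and $|u_{i+1}-\Phi(u)|<2\lambda$. Also $\sigma_{j-1}<2\lambda$. The earlier call $\mathrm{Search}(\sigma_{j-1},u_{i+1})$ thus had $\eta>\lambda>\sigma_{j-1}/2$.

In both cases an alarm would already have occurred. This proves the claim.

A search at scale $\sigma$ makes $O(\sigma^{-2p}\log T)$ pulls. Since $q\le2p-1$, its total loss is $O(\sigma^{q-2p}\log T)$. The regret is therefore
$$O\Big(\sum_{j\le J}(J-j+1)2^{j(2p-q)}\log T+T2^{-Jq}\Big)=O(T^a\log T).$$

**The machine halts.** Let $u_H$ be the halting configuration. Put
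$$\lambda=T^{-1/(p+q)},\qquad\lambda_i=8^i\lambda,\qquad A=c\lambda^{-p},$$
where $c\le1/4$ is a small constant depending on $H$. Take $T$ large enough that $\lambda_H\le1/2$ and $A\ge1$. Then $\lambda_i^p\le\lambda_i/2$ for all $i\le H$.

Let $\mathrm{pen}_{s,i}(x)$ be $\mathbb 1[e=s]\,\mathrm{pen}$ for the parameter $(s,\lambda_i,u_i,z)$. It does not depend on $z$. Fix a learner, and let $\mathbb P_0$ be its law under the function $1-\sigma^q/3$, which belongs to the class. Stop the run at time $T$, or as soon as one of the $2(H+1)$ sums $\sum_t\mathrm{pen}_{s,i}(x_t)$ reaches $A$. Each sum is then at most $2A$. Let $E_{s,i}$ be the event that the sum indexed by $(s,i)$ has reached $A$.

Fix $(s,i)$. Along the stopped run, $\sum_t\mathrm{pen}_{s,i}(x_t)^2\le2A\lambda_i^p$.

A pull can meet the bump of $(s,\lambda_i,u_i,z)$, for any $z$, only if $i<H$, $e=s$, and $\rho(x,u_{i+1})<4\lambda_i=\lambda_{i+1}/2$. Such a pull has $\mathrm{pen}_{s,i+1}=\lambda_{i+1}^p$, so there are at most $2A\lambda^{-p}$ of them. For each, the average of $\mathrm{bump}^2$ over uniform $z$ is at most $(2\lambda_i)^2(4\lambda_i)^m=O_H(\lambda^{2p})$.

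By the chain rule for relative entropy, some choice of $z$ gives
$$\mathrm{KL}\big(\mathbb P_0\,\|\,\mathbb P_{(s,\lambda_i,u_i,z)}\big)=O_H(A\lambda^p)=O_H(c)$$
on the stopped run. Choose $c$ so that, by Pinsker's inequality, the total variation distance is at most $1/(8(H+1))$.

Suppose $\mathbb P_0(\bigcup E_{s,i})\ge1/2$. Then some $E_{s,i}$ has probability at least $1/(4(H+1))$ under $\mathbb P_0$, and at least $1/(8(H+1))$ under the corresponding parameter. The regret under that parameter is $\Omega_H(\lambda^{-p})$.

Otherwise, with $\mathbb P_0$-probability at least $1/2$, no sum reaches $A$ in $T$ rounds. Every pull with $\sigma\le\lambda/2$ has $\mathrm{pen}_{e,0}=\lambda^p$. So there are at most $2c\lambda^{-2p}\le T/2$ such pulls. Each remaining pull has loss at least $(\lambda/2)^q$, and the regret is $\Omega(T\lambda^q)$.

In both cases the bound is of order $T^{p/(p+q)}=T^{1/(3-2a)}$. ∎

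**Proof of Corollary 5** Take $p=2$, $q=3$, and a machine that searches for a contradiction in ZFC. The proof above can be carried out in ZFC. So a proof of $\mathcal R_{\mathcal F}(T)=o(T^{2/5})$ would prove that ZFC is consistent, contrary to Gödel's second incompleteness theorem. ∎

## 5. Decidability Beyond the Threshold

### 5.1. Semialgebraic Preliminaries

We use four standard facts (Bochnak, Coste, and Roy, 1998; van den Dries, 1998).

- First-order sentences over the real field are decidable.
- The sets in a semialgebraic family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals. In particular, a semialgebraic condition on one real number $n$ is eventually true or eventually false.
- A continuous semialgebraic function on a compact set is Hölder continuous.
- A semialgebraic family of sets has finite VC dimension.

**Normalization.** Rescale and pad so that $\Theta,\mathcal X\subseteq[0,1]^d$. Extend $f$ to the two cubes by composing with semialgebraic nearest-point maps. This only duplicates arms and functions. From now on, $\Theta$ and $\mathcal X$ denote the cubes.

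Call $\theta,\theta'$ *$s$-close* if $\sup_x|f_\theta(x)-f_{\theta'}(x)|\le s$, and define $s$-close arms symmetrically. By Hölder continuity and decidability, we can find an integer $k_0$ such that, for small $s$, points of the original sets within distance $2s^{k_0}$ are $s$-close. A point within $s^{k_0}$ of an original point projects to within $2s^{k_0}$ of it. With $k=k_0d$, for all small $s$,
$$\text{the points $s$-close to any given parameter or arm have volume at least } s^k.\tag{3}$$
Both spaces also have $s$-nets of size $O(s^{-k})$.

**Median references.** We can compute the VC dimension of the sets $\{\theta:f_\theta(x)\ge t\}$ and $\{\theta:f_\theta(x)\le t\}$. The uniform convergence theorem of Vapnik and Chervonenkis (1971) then gives a computable odd integer $K$ with the following property. Every finite $V\subseteq\Theta$ contains $\theta_1,\dots,\theta_K$, with repetitions allowed, whose frequency in each of these sets is within $1/4$ of that of $V$.

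Let $g$ be the pointwise median of $f_{\theta_1},\dots,f_{\theta_K}$. At every arm, at least a quarter of $V$ lies weakly on each side of $g$. So $g$ is a center of $V$. We call the median of any $K$ members of $\mathcal F$ a *$K$-median*.

Integrals of semialgebraic functions need not be semialgebraic (see Comte, Lion, and Rolin, 2000, for their structure). An approximation suffices here. Fix a rational $\delta>0$, and write $L=n^\delta$ for real $n\ge2$.

**Lemma 9** *Let $\varphi(y)$ be semialgebraic in $y\in[0,1]^d$ and in parameters that include $n$, with $0\le\varphi\le n^{O(1)}$. Let $\lambda$ be a rational power of $n$. One can compute a semialgebraic condition on the parameters, written $[\int\varphi\gtrsim\lambda]$, such that for all large $n$, uniformly in the other parameters,*
$$\textstyle\int\varphi\ge L\lambda\ \Longrightarrow\ [\int\varphi\gtrsim\lambda]\ \Longrightarrow\ \int\varphi\ge\lambda.$$

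**Proof** For a semialgebraic $u:[0,1]\to[\lambda,n^{O(1)}]$, let $\mathrm{Rect}(u)$ be the supremum of the areas of axis-parallel rectangles under its graph. This is semialgebraic in the parameters and lies in the same range. The set $\{u\ge t\}$ has $O(1)$ components, so its length is $O(\mathrm{Rect}(u)/t)$. Integrating over $t\ge\lambda$ gives
$$\mathrm{Rect}(u)\le\textstyle\int u\le O(\log n)\,\mathrm{Rect}(u).$$
Apply this to $\varphi+\lambda$, one coordinate at a time. We obtain a semialgebraic $I$ with $I\le\lambda+\int\varphi\le O(\log^dn)\,I$. The condition $I\ge2\lambda$ has the required properties. ∎

### 5.2. From Learners to Plans

Fix a rational $a'\in(0,1)$, and assume $\max\{a',1/2\}+10\delta<1$. Set
$$\epsilon=n^{a'-1},\qquad r=L^{10}\max\{\epsilon,n^{-1/2}\}\le1.$$
Write $f^*_\theta=\sup f_\theta$ and $\Delta_\theta=f_\theta^*-f_\theta$.

For a $K$-median $g$ and a level $c\in[0,1]$, define
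$$d_\theta=f_\theta-g,\qquad\kappa(y)=r+(c-g(y))_+,\qquad w(\theta,y)=\frac{rn\,d_\theta(y)^2}{\kappa(y)}\le n.$$
Thus $\kappa$ is the price of an arm, and $w$ measures information per unit price. For a distribution $\pi$ on arms, let $w(\theta,\pi)=\int w(\theta,y)\,d\pi(y)$.

Since $d_\theta^2/9\le h^2\le d_\theta^2/8$, a model is alive if the earlier arms have $\sum d_\theta^2\le4$. It is alive only if they have $\sum d_\theta^2\le5$.

**Definition 10** *A* plan *is a random pair $(x,\pi)$ consisting of an arm and a distribution on arms. Its $(t,u)$-*value*, for $(g,c)$, is*
$$\sup_{\theta:\,|f^*_\theta-c|\le u}\mathbb E\big[\Delta_\theta(x)\,\mathbb 1[w(\theta,\pi)\le t]\big],$$
*where the supremum over an empty set is $0$.*

**Lemma 11** *If $n$ is a large integer and $\mathcal R_{\mathcal F}(n)\le n^{a'}$, then every $(g,c)$ has a plan of $(1/12,2r)$-value at most $L\epsilon$.*

**Proof** By Theorem 1(b) and Remark 8, there is a schedule $x_1,\dots,x_n$ whose teaching cost against $g$ is $O(\epsilon n\log n)$ for every $\theta$.

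Let $G$ be the event $\sum_{t\le n}\kappa(x_t)\le10rn$. Outside $G$, cut the schedule just after the partial sum first exceeds $10rn$. The retained arms have total price at most $12rn$. So there is a distribution $\hat\pi$ that dominates $(12rn)^{-1}\sum_t\kappa(x_t)\delta_{x_t}$, where $\delta_x$ is a point mass. Let $I_\theta=\sum_t d_\theta(x_t)^2$ over the retained arms. Then $w(\theta,\hat\pi)\ge I_\theta/12$.

Suppose $\mathbb P(G)\ge1/2$. Condition on $G$, and use $\hat\pi$ together with a uniformly chosen arm of the schedule. If $w(\theta,\hat\pi)\le1/12$, then $\theta$ is alive throughout. The value is thus $O(\epsilon\log n)\le L\epsilon$.

Suppose instead that $\mathbb P(G)<1/2$, and let $|f^*_\theta-c|\le2r$. Then $\kappa\le3r+\Delta_\theta+|d_\theta|$. If $G$ fails and $I_\theta\le4$, then $\theta$ is alive at all retained arms, and their total gap is at least
$$10rn-3rn-2\sqrt n\ge5rn.$$
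By Markov's inequality, this has probability $O(\epsilon\log n/r)\le1/4$. Hence $\mathbb P(I_\theta>4)>1/4$, and $w(\theta,\mathbb E\hat\pi)>1/12$. The plan consisting of any arm and $\mathbb E\hat\pi$ has value $0$. ∎

### 5.3. A First-Order Test for Plans

The next two procedures run for a number of steps that does not depend on $n$. Losing a factor $n^{O(\delta)}$ in order to solve a covering problem in boundedly many steps is an idea from distributed computing (Kuhn and Wattenhofer, 2005). Here it makes the output semialgebraic.

Put $s=n^{-2}$, and fix an integer $J>2k/\delta$. Then $L^{-J}<s^k\le\epsilon$. By (3), every point has an $s$-close point outside any given set of volume at most $L^{-J}$.

**Lemma 12** *Let $\omega(\theta)\in[0,n^{O(1)}]$ be semialgebraic in $\theta$ and the parameters, with $\int\omega\le1$. Write $\omega(W)=\int_W\omega$. One can construct a semialgebraic set $W\subseteq\Theta$ and a distribution $\pi$, measurable in the parameters, such that for all large $n$:*

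*(i) $w(\theta,\pi)\ge L^{-6}/J^2$ for every $\theta\notin W$;*

*(ii) either $\omega(W)\le L^{-J}$, or every distribution $\pi'$ satisfies $\omega(\{\theta:w(\theta,\pi')\le1/12\})\ge\omega(W)/2$.*

**Proof** Start with $W=\Theta$. For $i=0,\dots,J-1$, do the following.

1. Set $Y=\mathcal X$.
2. For $j=0,\dots,J-1$:
   - (a) remove from $W$ every $\theta$ with $[\int_Yw(\theta,y)\,dy\gtrsim L^{-6-j}]$;
   - (b) keep in $Y$ only those $y$ with $[\int_W\omega(\theta)w(\theta,y)\,d\theta\gtrsim L^{-4-i}]$.
3. Stop if $[\omega(W)\gtrsim L^{-i-2}]$.

At the start of iteration $(i,j)$, we claim that $\omega(W)\le L^{-i}$ and $\mathrm{vol}(Y)\le L^{-j}$. The first bound follows from Step 3. For the second, after Step 2(a) we have $\int_Y\int_W\omega w\le L^{-5-i-j}$. So Step 2(b) leaves $Y$ with volume at most $L^{-j-1}$.

Each measure $L^j\,\mathrm{vol}|_Y$ used in Step 2(a) therefore has mass at most one. Sum these measures, divide by $J^2$, and put the remaining mass on a fixed arm. This defines $\pi$ and proves (i).

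If the procedure never stops, then $\omega(W)\le L^{-J}$. Suppose it stops at index $i$. Since $W$ only shrinks, every $y'$ outside the final $Y$ satisfies
$$\int_W\omega(\theta)w(\theta,y')\,d\theta\le L^{-3-i}\le\omega(W)/L.$$
Every arm $y$ is $s$-close to some such $y'$. Since $|g(y)-g(y')|\le s$ and $\kappa(y')\le2\kappa(y)$, we have $w(\theta,y)\le4w(\theta,y')+8ns^2$. The displayed integral is thus at most $5\omega(W)/L$ at *every* arm. Averaging over $\pi'$ and applying Markov's inequality proves (ii). ∎

**Lemma 13** *One can compute a semialgebraic test on $n$, $c$, and the $K$ parameters defining $g$, with the following properties for all large $n$.*

*(i) If the test accepts, there is a plan, measurable in $c$, of $(L^{-7},r)$-value at most $L^8\epsilon$.*

*(ii) If it rejects, every plan has $(1/12,2r)$-value greater than $L\epsilon$.*

**Proof** Let $\Theta^+=\{\theta:|f_\theta^*-c|\le2r\}$. We maintain a set $U$ of candidate arms and, for each arm $x$, a set $W_x$ of models not yet detected by its exploration. Initially $U=\mathcal X$ and $W_x=\Theta^+$. For $i=0,\dots,J-1$, do the following.

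1. Set $S=\Theta^+$.
2. For $j=0,\dots,J-1$:
   - (a) for each $x$, apply Lemma 12 to $\omega_x(\theta)=L^j\Delta_\theta(x)\mathbb 1[\theta\in S\cap W_x]$, and intersect $W_x$ with the resulting set;
   - (b) remove from $U$ every $x$ with $[\omega_x(W_x)\gtrsim L^2\epsilon]$;
   - (c) keep in $S$ only those $\theta$ with $[\int_U\Delta_\theta(x)\mathbb 1[\theta\in W_x]\,dx\gtrsim\epsilon L^{4-i}]$.
3. Stop and accept if $[\mathrm{vol}(U)\gtrsim L^{-i-2}]$.

Reject if no iteration accepts. In Step 2(a), $x$ is just another parameter, so the whole procedure is described by one formula.

At the start of iteration $(i,j)$, we have $\mathrm{vol}(U)\le L^{-i}$ and $\mathrm{vol}(S)\le L^{-j}$. The first bound follows from Step 3. The second ensures $\int\omega_x\le1$, and it is preserved because, after Step 2(b),
$$\int_S\int_U\Delta_\theta(x)\mathbb 1[\theta\in W_x]\,dx\,d\theta\le\epsilon L^{3-i-j}.$$

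*(i)* Draw $x$ uniformly from the final $U$. Let $\pi_x$ be the average of the at most $J^2$ distributions that Lemma 12 supplied for $x$. Every $\theta'\in\Theta^+\setminus W_x$ has $w(\theta',\pi_x)\ge L^{-6}/J^4$.

The sets $U$ and $W_x$ only shrink. So every $\theta'\in\Theta^+$ outside the final $S$ satisfies
$$\mathbb E\big[\Delta_{\theta'}(x)\mathbb 1[\theta'\in W_x]\big]\le\epsilon L^{5-i}/L^{-i-2}=L^7\epsilon.$$
Any $\theta$ with $|f^*_\theta-c|\le r$ is $s$-close to some such $\theta'$. If $w(\theta,\pi_x)\le L^{-7}$, then
$$w(\theta',\pi_x)\le2L^{-7}+2ns^2<L^{-6}/J^4,$$
and hence $\theta'\in W_x$. The value of the plan $(x,\pi_x)$ is at most $L^7\epsilon+2s\le L^8\epsilon$.

*(ii)* Let $\mu$ be the sum of the measures $L^j\,\mathrm{vol}|_S$ used in Step 2(a), divided by $J^2$. It is supported on $\Theta^+$ and has mass at most one.

An arm $x$ removed in Step 2(b) had $\omega_x(W_x)\ge L^2\epsilon>L^{-J}$. By Lemma 12(ii), every $\pi'$ then satisfies
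$$\int\Delta_\theta(x)\,\mathbb 1[w(\theta,\pi')\le1/12]\,d\mu(\theta)\ge\frac{L^2\epsilon}{2J^2}.$$
The final $U$ has volume at most $L^{-J}$, so every arm is $s$-close to a removed arm. For all pairs $(x,\pi')$, the integral is therefore at least $L^2\epsilon/(2J^2)-s>L\epsilon$. Averaging over a plan proves (ii). ∎

### 5.4. From Plans to Learners

Let $\psi(a')=\max\{a',1/(3-2a')\}$.

**Lemma 14** *Suppose that, for all large $n$, the test accepts every $(g,c)$. Then*
$$\mathcal R_{\mathcal F}(T)=O\big(T^{\psi(a')+18\delta}\log^3T\big).$$

**Proof** We construct, for each $K$-median $g$, a schedule of teaching cost $O(T^{\psi(a')+18\delta}\log T)$ for all $\theta$. Theorem 1(a) and Remark 8, applied to a $T^{-3}$-net of polynomial size, then give the lemma through (1).

*Blocks.* A block with parameters $(n,c)$ first draws $(x,\pi)$ from the plan of Lemma 13(i). It then makes $m=\lceil nL^8\rceil$ independent trials. Each trial draws $y\sim\pi$ and appends it to the schedule with probability $r/\kappa(y)$. Finally, the block appends $n$ copies of $x$.

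Let $|f_\theta^*-c|\le r$, so that $\Delta_\theta\le\kappa+|d_\theta|$. The arms appended in the trials have expected total price $mr$. Those at which $\theta$ is alive have $\sum d_\theta^2\le6$. Their teaching cost is thus at most $mr+\sqrt{6m}=O(L^8rn)$.

Let $I_\theta$ be the sum of $d_\theta^2$ over the arms appended in the trials. Given $(x,\pi)$, it is a sum of independent $[0,1]$-valued variables, with total mean $m\,w(\theta,\pi)/n$. If $w(\theta,\pi)>L^{-7}$, this mean exceeds $L$, and a Chernoff bound gives $\mathbb P(I_\theta\le5\mid x,\pi)\le e^{-L/8}$. Consequently,
$$\mathbb E\big[\Delta_\theta(x)\mathbb 1[I_\theta\le5]\big]\le L^8\epsilon+e^{-L/8}\le2L^8\epsilon.\tag{4}$$
The whole block therefore has teaching cost $O(L^8rn)$.

*Phases.* Fix a large constant $n_0$, and let $r_0$ be the value of $r$ at $n_0$. Begin the schedule with $\lceil20/r_0^2\rceil$ copies of each arm in an $(r_0/2)$-net. Let $c$ be the maximum of $g$ on this net. This costs $O(1)$, and every $\theta$ still alive has $|f_\theta^*-c|\le r_0$.

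For $n=n_0,2n_0,4n_0,\dots$, a *phase* appends $\lceil2\log_2T\rceil$ independent blocks with parameters $(n,c)$. It then resets $c$ to the largest value of $g(x)$ among the arms $x$ drawn by these blocks.

Suppose $|f^*_\theta-c|\le r$ at the start of a phase. By (4) and Markov's inequality, with probability at least $1-T^{-2}$ some block has $I_\theta>5$ or $\Delta_\theta(x)\le4L^8\epsilon$. If $\theta$ is still alive after the phase, the second alternative holds. In addition, every block then has $|d_\theta(x)|\le\sqrt{5/n}$. The new level satisfies
$$|f_\theta^*-c|\le4L^8\epsilon+\sqrt{5/n}\le r/2,$$
and $r/2$ is at most the value of $r$ at $2n$.

There are $O(\log T)$ phases. So, outside an event of probability $O(T^{-2}\log T)$, each phase starts with $\theta$ either no longer alive or within the required range. The exceptional event contributes $O(1)$ to the teaching cost.

*Commitment.* Let $N=T^{2/(3-2a')}$ if $a'<1/2$, and $N=T$ otherwise. When $n$ first reaches $N$, append a single block and repeat its arm $x$ until the horizon. Truncate the schedule to length $T$. By (4), its teaching cost is
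$$O\big(N^{\max\{a',1/2\}+18\delta}\log T+TN^{a'-1+8\delta}\big)=O\big(T^{\psi(a')+18\delta}\log T\big).\qquad∎$$

**Proof of Theorem 2** If $a<b\le1/(3-2a)$, then $a<1/2$, and Theorem 3 reduces the halting problem to the question.

Suppose $b>1/(3-2a)$, so that $b>\psi(a)$. Choose rationals $a'>a$ and $\delta>0$ with $\psi(a')+18\delta<b$ and $\max\{a',1/2\}+10\delta<1$. The statement that the test accepts every $(g,c)$ is a semialgebraic condition on $n$. It is eventually true or eventually false, and we can decide which.

If it is eventually true, Lemma 14 gives $\alpha<b$. If it is eventually false, Lemmas 11 and 13(ii) give $\mathcal R_{\mathcal F}(n)>n^{a'}$ for all large $n$, so $\alpha>a$. Under the promise, either conclusion determines the answer. ∎

## 6. Open Problems

**Unbounded Likelihood Ratios:** In Example 2, a learner benefits from waiting to see *which* model is ruled out first. A schedule cannot do this.

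> *What should replace teaching schedules for arbitrary observation laws?*

**Linear Rewards:** The construction in Section 4 relies on narrow bumps, which give information slowly and at little cost. Linear classes have no such bumps, but their regret can still fall below $\sqrt T$ when the parameter set is restricted.

> *Is the regret exponent computable when $f_\theta(x)$ is bilinear and $\Theta,\mathcal X$ are arbitrary compact semialgebraic sets?*
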